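# SHARP CONVERGENCE RATES FOR THE SECOND ORDER REGULARIZATION OF AN OBSTACLE OPTIMAL CONTROL PROBLEM WITH A NONNEGATIVE SOURCE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the error caused by the term $\frac{\varepsilon^2}{2}\|\Delta\psi\|^2$ that restores existence in the optimal control of an obstacle $\psi$ with Dirichlet energy cost. We treat one obstacle for the Laplacian on a smooth bounded domain of $\mathbf R^N$, with a bounded nonnegative source and a bounded target. The optimal value changes by at most a multiple of $\varepsilon^{4/7}$ if $N=3$, $\varepsilon^{2/3}|\log\varepsilon|^{1/3}$ if $N=4$, and $\varepsilon^{2/3}$ if $N\ge5$. These orders are exact if $N\ge5$ and the original problem has no solution, and if $N=3,4$ and the relaxed contact force has a nonzero absolutely continuous part off the contact set. Under the latter condition the planar order is $|\log\varepsilon|^{-2}$, up to a factor $\log|\log\varepsilon|$. For planar targets satisfying a smoothness and superharmonicity condition, we obtain an exact asymptotic formula whose constant is a ground state energy of point charges.

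2010 *Mathematics Subject Classification*: 49J40, 49J45, 35B25, 35B27.

*Key words and phrases*: Optimal control, Obstacle problem, Source term, Regularization, Scaling law, Microstructure, Triangular lattice.

## 1. Introduction

When the obstacle of a variational inequality serves as the control, the existence of an optimal control depends on the norm in which the obstacle is penalized. The Dirichlet energy is the natural choice, but it gives too little compactness, and much of the theory uses second derivatives instead.

Let $\Omega\subset\mathbf R^N$, $N\ge2$, be a smooth bounded domain. For $\psi\in H_0^1(\Omega)$, let $u=T(\psi)\in H_0^1(\Omega)$ be the solution of

$$u\ge\psi,\qquad \int_\Omega\nabla u\cdot\nabla(w-u)\,dx\ge\int_\Omega f(w-u)\,dx,\quad\forall\,w\in H_0^1(\Omega),\ w\ge\psi. \tag{1.1}$$

Given a target $z$ and a weight $\nu>0$, consider the problem

$$j_\varepsilon=\inf_\psi J_\varepsilon(\psi),\qquad J_\varepsilon(\psi)=\frac12\int_\Omega\big\{(T(\psi)-z)^2+\nu|\nabla\psi|^2+\varepsilon^2|\Delta\psi|^2\big\}\,dx, \tag{1.2}$$

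where $\psi\in H_0^1$ if $\varepsilon=0$, and $\psi\in H^2\cap H_0^1$ if $\varepsilon>0$.

Adams, Lenhart and Yong [1] solved the case $\varepsilon=0$, $f=0$. Adams and Lenhart [2] observed that a source term obstructs the compactness argument. Their existence results, extended to the $p$-Laplacian by Kraïem [3], cover $f\le0$, and $f\ge0$ with a target below the unconstrained state. Ito and Kunisch [4] treated $H^1$ obstacles under additional conditions. Bergounioux and Lenhart [5, 6] and Ghanem [7] recovered compactness by working in $H^2$. Wang, Huang and Wen [8] placed this device in an abstract framework: penalizing the Laplacians of the obstacles serves to make the constraint sets of a minimizing sequence Mosco-convergent. These works do not say how much the second order term changes the problem, and we know of no earlier rate for $j_\varepsilon-j_0$ when $j_0$ is not attained.

We study this question for $f,z\in L^\infty(\Omega)$ with $f\ge0$. Put

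$$R_N(\varepsilon)=\begin{cases}|\log\varepsilon|^{-2}\log|\log\varepsilon|,&N=2,\\ \varepsilon^{4/7},&N=3,\\ \varepsilon^{2/3}|\log\varepsilon|^{1/3},&N=4,\\ \varepsilon^{2/3},&N\ge5.\end{cases} \tag{1.3}$$

Theorem 2.1 gives $j_\varepsilon-j_0\le CR_N(\varepsilon)$ for all such data. The failure of existence at $\varepsilon=0$ is described by a measure, the *defect*. Theorem 2.2 shows that $R_N$ is the exact order if $N\ge5$ and the defect is nonzero, and if $N=3,4$ and the defect has a nonzero absolutely continuous part. It also gives the exact rates at which the optimal states converge and the optimal obstacles blow up in $H^2$.

In the plane, the same condition as for $N=3,4$ gives a lower bound of order $|\log\varepsilon|^{-2}$ (Theorem 3.1). Under the condition $(H)$ of Remark 2.1 on the target, Theorem 3.2 gives

$$j_\varepsilon=j_0+\frac{\gamma+o(1)}{|\log\varepsilon|^2}\int_\Omega\bar a^2\,dx. \tag{1.4}$$

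Here $\bar a$ is the limiting gap between state and obstacle, and $\gamma\in[0.0625,\,0.0733]$ is a universal constant. Granting the planar Cohn–Kumar functions of the recent preprints [9, 10], $\gamma=0.0732\ldots$ is the energy of the triangular lattice. Nothing else in the paper depends on those preprints.

The rates come from obstacles that support the state on many thin spikes. This is the capacitary effect of Cioranescu and Murat [11], whose qualitative role is well known in shape optimization [12, 13] and for complementarity sets [14]. Our results are scaling laws in the sense of Kohn and Müller [15]. The upper bound adapts the iterated rounding of Beck and Fiala [16] and needs no regularity of the relaxed free boundary. The lower bounds assume nothing about the contact set. For $N\ge3$ they use the subharmonicity of the modulus of a harmonic gradient, as do the monotonicity formulas of [17]. For $N=2$ we follow the general plan of blow-up and periodization of Sandier and Serfaty [18].

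## 2. Convergence Rates for Regularized Obstacle Optimal Control Problems

From now on, $\nu>0$, $f,z\in L^\infty(\Omega)$ and $f\ge0$. We write $\|\cdot\|$ for the $L^2$ norm and $G$ for the inverse of the Dirichlet operator $-\Delta$. The positive constants $c,C$ do not depend on $\varepsilon$ or on the small length scales below, and $X\asymp Y$ means $cY\le X\le CY$. Nonnegative elements of $H^{-1}$ are identified with measures, and Sobolev functions are taken quasi-continuous. The open $s$-neighborhood of a set $S$ is denoted by $S^s$.

Let $M_sw(x)$ be the mean of $w$ over $B_s(x)$. At points whose distance from $\partial\Omega$ exceeds $s$, we have the mean value formula

$$w-M_sw=k_s*(-\Delta w). \tag{2.1}$$

The kernel $k_s(x)=s^{2-N}k_1(x/s)$ is positive in $B_s$, vanishes outside $B_s$, tends to $+\infty$ at $0$, and has integral $Cs^2$. Moreover $k_s\le C|x|^{2-N}$ if $N\ge3$, and $k_s\le\frac1{2\pi}\log^+(s/|x|)$ if $N=2$.

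For $\varepsilon>0$ the problem (1.2) has a solution, since $T$ is continuous on $H_0^1$ and $H^2$ embeds compactly in $H^1$. We let $\psi_\varepsilon$ be any solution and put $u_\varepsilon=T(\psi_\varepsilon)$.

**Definition 2.1.** Let $\zeta=z-Gf-2\nu f$. The *relaxed problem* is to minimize

$$I(v,y)=\tfrac12\|v-\zeta\|^2+\tfrac\nu2\|\nabla(y-Gf)\|^2+\tfrac12\|z-Gf\|^2-\tfrac12\|\zeta\|^2$$

over the closed convex cone $\mathcal C=\{(v,y)\in H_0^1\times H_0^1:\ -\Delta v\ge0,\ v\le y\}$.

**Lemma 2.1.** (i) *The formulas $v=T(\psi)-Gf$, $y=v+T(\psi)-\psi$ define a bijection from $H_0^1$ onto $\{(v,y)\in\mathcal C:\langle-\Delta v,y-v\rangle=0\}$, and $J_0(\psi)=I(v,y)$.*

(ii) *$I$ has a unique minimizer $(\bar v,\bar y)$ on $\mathcal C$. Every $(v,y)\in\mathcal C$ satisfies $\|\nabla v\|\le\|\nabla y\|$ and*

$$I(v,y)-I(\bar v,\bar y)\ge\tfrac12\|v-\bar v\|^2+\tfrac\nu2\|\nabla(y-\bar y)\|^2. \tag{2.2}$$

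(iii) *$g=-\Delta\bar y$ satisfies $f\le g\le f+\|\zeta\|_\infty/\nu$, so that $\bar y\in C^1(\overline\Omega)\cap H^2$. If $(v,\bar y)\in\mathcal C$, then $-\Delta v$ has total mass at most $\int g$.*

*Proof.* (i) Put $v=u-Gf$ and $a=u-\psi$. Then (1.1) is equivalent to $a\ge0$, $-\Delta v\ge0$, $\int\nabla v\cdot\nabla a=0$. This gives the bijection, with inverse $\psi=Gf+2v-y$. By orthogonality, $\|\nabla(v-a)\|=\|\nabla y\|$. Hence

$$\|\nabla\psi\|^2=\|\nabla(y-Gf)\|^2+4\int fv,$$

and $J_0=I$ follows by completing the square in $v$.

(ii) On $\mathcal C$ we have $\|\nabla v\|^2\le\langle-\Delta v,y\rangle\le\|\nabla v\|\|\nabla y\|$. Thus the convex quadratic functional $I$ is coercive on $\mathcal C$. Expanding it at a minimizer gives (2.2).

(iii) Let $M=\|\zeta\|_\infty$ and $F(y)=\frac\nu2\|\nabla(y-Gf)\|^2+M\int(\bar y-y)^+$. If $y\in H_0^1$ is superharmonic and $v=\min(\bar v,y)$, then $(v,y)\in\mathcal C$ and $0\le v\le\bar v$. Therefore

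$$\tfrac12\|v-\zeta\|^2-\tfrac12\|\bar v-\zeta\|^2\le M\int(\bar v-v)\le M\int(\bar y-y)^+,$$

and optimality gives $F(\bar y)\le F(y)$. The unique minimizer $y^*$ of $F$ on $H_0^1$ satisfies $f\le-\Delta y^*\le f+M/\nu$. It is thus superharmonic, so $\bar y=y^*$.

Finally, the functions $\phi_k=\min(1,kG1)$ are superharmonic and increase to $1$, and

$$\langle-\Delta v,\phi_k\rangle=\langle-\Delta\phi_k,v\rangle\le\langle-\Delta\phi_k,\bar y\rangle\le\int g.\qquad ■$$

**Definition 2.2.** Put $\bar u=Gf+\bar v$, $\bar a=\bar y-\bar v$ and $\bar\lambda=-\Delta\bar v$, with Lebesgue decomposition $\bar\lambda=\rho\,dx+\bar\lambda^{\rm sing}$. The measure $\bar a\bar\lambda$ is called the *defect*. It is said to be *diffuse* if $\int\bar a\rho\,dx>0$.

**Remark 2.1.** Consider the condition

$(H)$ $\zeta\in C^\infty(\overline\Omega)$, and $\zeta>0$, $-\Delta\zeta>0$ on $\overline\Omega$.

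Under $(H)$, the relaxed solution is given by

$$-\nu\Delta\bar y=\nu f+(\zeta-\bar y)^+,\qquad\bar v=\min(\zeta,\bar y),\qquad\bar a=(\bar y-\zeta)^+. \tag{2.3}$$

Indeed, this pair minimizes $I$ under the sole constraint $v\le y$, and its first component is superharmonic. On the open set $\{\bar a>0\}\supset\{Gf>\zeta\}$ we have $\bar\lambda=-\Delta\zeta>0$. So the defect is diffuse as soon as $\zeta<Gf$ somewhere. For every $f\not\equiv0$ this happens, for example, if $\zeta=t(1+G1)$ with $t>0$ small.

**Lemma 2.2.** *Let $r,\tau\in(0,1]$ and $b\in C(\overline\Omega)$ with $0\le b\le\bar y$. Suppose that $-\Delta b=g$ in $\{b>0\}$ and $|\nabla b|\le1/r$ on $\{b\ge\tau\}$. Then*

$$j_\varepsilon\le I(\bar y-b,\bar y)+C\Big(\tau+\frac{\varepsilon^2}{\tau r^2}\Big).$$

*Proof.* Let $\alpha\in C^{1,1}(\mathbf R)$ vanish on $(-\infty,0]$ and satisfy $\alpha''=\tau^{-1}1_{(0,\tau)}$. Put

$$v=\bar y-\alpha(b-\tau),\qquad a=\alpha(b-2\tau),\qquad y=v+a.$$

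These functions belong to $H^2\cap H_0^1$, and

$$-\Delta v=(1-\alpha'(b-\tau))g+\alpha''(b-\tau)|\nabla b|^2$$

is nonnegative and vanishes on $\{a>0\}=\{b>2\tau\}$. By Lemma 2.1(i), the obstacle $\psi=Gf+v-a$ satisfies $J_0(\psi)=I(v,y)$.

Let $\Sigma=\{\tau<b<3\tau\}$. Testing the equation for $b$ with $\min((b-\tau)^+,2\tau)$ gives $\int_\Sigma|\nabla b|^2\le C\tau$. We also have

$$|v-(\bar y-b)|\le2\tau,\qquad|y-\bar y|\le\tau,\qquad|\nabla(y-\bar y)|\le|\nabla b|1_\Sigma.$$

Since $\int\nabla(\bar y-Gf)\cdot\nabla(y-\bar y)=\int(g-f)(y-\bar y)$, it follows that $I(v,y)\le I(\bar y-b,\bar y)+C\tau$. Finally, $|\Delta\psi|\le C+\tau^{-1}|\nabla b|^21_\Sigma$, so $\|\Delta\psi\|^2\le C/(\tau r^2)$. ■

To construct $b$, fix a small $r>0$. Call $x_i\in8r\mathbf Z^N$ a *site* if $B_{4r}(x_i)\subset\Omega$. Let $e_i=|B_r|^{-1}1_{B_r(x_i)}$ and $[w]_i=\int we_i$. Put $\kappa=\kappa_0r^{N-2}$, where $\kappa_0=\kappa_0(N)>0$ is small. For $\theta_i\in[0,\kappa]$, define the self-adjoint operator

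$$H_\theta w=-\Delta w+\sum_i\theta_i[w]_ie_i$$

with Dirichlet boundary conditions. We write $H_\kappa$ when all $\theta_i$ equal $\kappa$.

**Lemma 2.3.** (i) *If $0\le\Lambda\le r^{-2}$ and $0\le F\in H^{-1}$, then $0\le(H_\theta+\Lambda)^{-1}F\le(-\Delta+\Lambda)^{-1}F$.*

(ii) *$H_\kappa^{-1}1\le Cr^2$.*

(iii) *For every $\theta$ and every set $A$ of $n\ge1$ sites, there is a unit vector $t\in\mathbf R^A$ such that*

$$\Big\|H_\theta^{-1}\sum_{i\in A}t_ie_i\Big\|^2\le\beta(n):=\begin{cases}Cn^{1-4/N},&N\le3,\\ C|\log r|,&N=4,\\ Cr^{4-N},&N\ge5.\end{cases}$$

*Proof.* (i) Approximating $F$ by $e^{s\Delta}F$, we may assume that $F$ is bounded. Then $w=(H_\theta+\Lambda)^{-1}F$ is continuous. Suppose that $\min w=-\delta<0$. Outside the balls $\overline B_r(x_i)$ with $[w]_i>0$ we have $(-\Delta+\Lambda)w\ge0$, so the minimum is attained on one of these balls. In the corresponding ball $B_{4r}(x_i)$, the function $W=w+\delta\ge0$ satisfies

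$$(-\Delta+\Lambda)W\ge-C\kappa_0r^{-2}[w]_i.$$

The weak Harnack inequality [19, Theorem 8.18] gives

$$[w]_i+\delta\le C\Big(\inf_{B_r(x_i)}W+\kappa_0[w]_i\Big)=C\kappa_0[w]_i,$$

with $C=C(N)$. This is impossible if $C\kappa_0\le1$. Hence $w\ge0$, and then $(-\Delta+\Lambda)w\le F$.

(ii) Extend $w=H_\kappa^{-1}1\ge0$ by zero. Then $\Delta w\ge-1+\kappa\sum[w]_ie_i$ in $\mathbf R^N$. Let $S=\max w=w(x_0)$ and $s=20\sqrt N\,r$. The mean value formula in $\mathbf R^N$ gives

$$M_s(S-w)(x_0)+\kappa\sum_i[w]_i\,(k_s*e_i)(x_0)\le Cr^2.$$

If a point of $8r\mathbf Z^N$ nearest to $x_0$ is a site $x_i$, the left side is at least $c(S-[w]_i)+c[w]_i$. Otherwise a fixed fraction of $B_s(x_0)$ lies outside $\Omega$, and the first term is at least $cS$. In both cases $S\le Cr^2$.

(iii) If $N\ge4$, take a coordinate vector and use $0\le H_\theta^{-1}e_i\le C(r+|x-x_i|)^{2-N}$.

Let $N\le3$. Since $H_\theta\ge-\Delta$, Weyl's bound allows us to choose $\Lambda=cn^{2/N}\le r^{-2}$ so that $H_\theta$ has at most $n/2$ eigenvalues in $(0,\Lambda]$. Let $\Pi$ be its spectral projection onto $(\Lambda,\infty)$. By (i) and comparison with the resolvent on $\mathbf R^N$,

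$$\|\Pi H_\theta^{-1}e_i\|^2\le4\|(H_\theta+\Lambda)^{-1}e_i\|^2\le C\Lambda^{N/2-2}.$$

So the map $t\mapsto\Pi H_\theta^{-1}\sum t_ie_i$ has squared Hilbert–Schmidt norm at most $Cn\Lambda^{N/2-2}$. The vectors $t$ for which $\sum t_ie_i$ lies in the range of $\Pi$ form a subspace of dimension at least $n/2$. Some member of an orthonormal basis of this subspace has the required property. ■

Define $\omega_N$ and $r_\varepsilon$ by the following table.

| | $N=2$ | $N=3$ | $N=4$ | $N\ge5$ |
|---|---|---|---|---|
| $\omega_N(r)$ | $\lvert\log r\rvert^{-2}\log\lvert\log r\rvert$ | $r^{4/3}$ | $r^2\lvert\log r\rvert$ | $r^2$ |
| $r_\varepsilon$ | $\varepsilon^{1/2}$ | $\varepsilon^{3/7}$ | $(\varepsilon/\lvert\log\varepsilon\rvert)^{1/3}$ | $\varepsilon^{1/3}$ |

Then $\omega_N(r_\varepsilon)\asymp R_N(\varepsilon)$ and $\varepsilon/r_\varepsilon\le R_N(\varepsilon)$ for small $\varepsilon$, with equality in the latter relation if $N\ge3$.

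**Theorem 2.1.** *Let $N\ge2$, $f,z\in L^\infty(\Omega)$ and $f\ge0$. Then $j_0=I(\bar v,\bar y)$ and, for small $\varepsilon>0$,*

$$\tfrac12\|u_\varepsilon-\bar u\|^2+\tfrac{\varepsilon^2}2\|\Delta\psi_\varepsilon\|^2\le j_\varepsilon-j_0\le CR_N(\varepsilon).$$

*Proof.* *Step 1: a polytope.* For a vector $m=(m_i)$ indexed by the sites, put $v^m=G\sum m_ie_i$ and $w^m=\bar y-v^m$. Let

$$\mathcal P=\{m:\ 0\le m_i\le\kappa[w^m]_i\ \text{for all }i\}.$$

If $m_i=\theta_i[w^m]_i$ with all $\theta_i\in[0,\kappa]$, then $H_\theta w^m=g$. Lemma 2.3(i) then gives $w^m\ge0$, and so $m\in\mathcal P$. Conversely, every $m\in\mathcal P$ has this form. Thus on $\mathcal P$ we have $0\le v^m\le\bar y$ and

$$\sum m_i\le C,\qquad m_i\le m_*:=\begin{cases}Cr^{N-2},&N\ge3,\\ C/|\log r|,&N=2.\end{cases} \tag{2.4}$$

The first bound is Lemma 2.1(iii), and the second is immediate if $N\ge3$. If $N=2$, let $d_i=\operatorname{dist}(x_i,\partial\Omega)\ge4r$. Then $\frac{m_i}{2\pi}\log(d_i/r)\le[v^m]_i\le Cd_i$, and $d/\log(d/r)$ is increasing for $d\ge4r$.

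Let $d=H_\kappa^{-1}\bar\lambda\ge0$ and $m_i^0=\kappa[d]_i$. Then $v^{m^0}=\bar v-d$ and $w^{m^0}\ge d$, so $m^0\in\mathcal P$. Since $\int d=\langle\bar\lambda,H_\kappa^{-1}1\rangle\le Cr^2$,

$$I(v^{m^0},\bar y)\le I(\bar v,\bar y)+Cr^2.$$

*Step 2: rounding.* Given $m\in\mathcal P$, call a site *free* if $0<m_i<\kappa[w^m]_i$, and *full* if $0<m_i=\kappa[w^m]_i$. Suppose that the set $A$ of free sites has $n\ge1$ elements. Take $\theta_i=\kappa$ at the full sites and $\theta_i=0$ elsewhere. Let $t$ be given by Lemma 2.3(iii), and put $\phi=H_\theta^{-1}\sum_At_ie_i$. Define $\dot m_i=t_i$ on $A$, $\dot m_i=-\kappa[\phi]_i$ at the full sites, and $\dot m_i=0$ elsewhere. Then $v^{\dot m}=\phi$.

Along the line $m+s\dot m$, each site outside $A$ keeps its relation $m_i=0$ or $m_i=\kappa[w^m]_i$. By Step 1, the line stays in $\mathcal P$ as long as the constraints at the sites of $A$ hold. This defines a bounded segment with $m$ in its interior. At both endpoints the free sites form a proper subset of $A$.

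Fix $k\ge1$, and let $A_0$ be the current set of free sites. While $n\ge k$, the function

$$m\mapsto\|v^m-\zeta\|^2-\beta(k)\sum_{i\in A_0}m_i^2$$

is concave along the segment just described, because $\|\phi\|^2\le\beta(k)$. We can therefore move to an endpoint without increasing it. Repeating this with $A_0$ fixed, we reach a point with fewer than $k$ free sites. By (2.4), this stage increases $\|v^m-\zeta\|^2$ by at most

$$\beta(k)\min\{Cm_*,\ |A_0|m_*^2\}.$$

If $N\ge4$, a single stage with $k=1$ costs at most $C\omega_N(r)$. If $N\le3$, use successively $k=2^l,2^{l-1},\dots,1$, where $2^l\asymp1/m_*$. The first stage costs at most $Cm_*^{4/N}$. Each later stage has $|A_0|<2k$ and costs at most $Ck^{2-4/N}m_*^2$. The sum is again at most $C\omega_N(r)$. We obtain $m\in\mathcal P$ without free sites such that

$$I(v^m,\bar y)\le I(\bar v,\bar y)+C\omega_N(r).$$

*Step 3: the obstacle.* Put $w=w^m$ and

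$$b=\Big(w-\sum_im_ik_r(\cdot-x_i)\Big)^+.$$

Applying $-\Delta$ to the function in parentheses gives $g-\sum m_i\delta_{x_i}$. Hence $b$ is continuous, $0\le b\le\bar y$, and $-\Delta b=g$ in $\{b>0\}$. Also $\int|w-b|\le Cr^2$, so $I(\bar y-b,\bar y)\le I(v^m,\bar y)+Cr^2$.

Since $|w|\le C$ and $|\Delta w|\le Cr^{-2}$, elliptic estimates at scale $r$ give $|\nabla w|\le C/r$. Let $x_i$ be full and $|x-x_i|\le r/2$. From $w\ge0$ and $-\Delta w\le g$ we get

$$w(x)\le2^N[w]_i+C_1r^2=2^Nm_i/\kappa+C_1r^2.$$

Take $\tau=C_1r^2+\varepsilon/r$. If $b(x)\ge\tau$, then $k_r(x-x_i)\le2^N/\kappa$, which forces $|x-x_i|\ge cr$. It follows that $|\nabla b|\le C/r$ on $\{b\ge\tau\}$. Lemmas 2.1(i) and 2.2 now give

$$I(\bar v,\bar y)\le j_0\le j_\varepsilon\le I(\bar v,\bar y)+C\big(\omega_N(r)+\varepsilon/r\big).$$

The choice $r=r_\varepsilon$ proves the upper bound and the formula for $j_0$. The remaining inequality follows from (2.2). ■

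**Corollary 2.1.** *The problem (1.2) with $\varepsilon=0$ has a solution if and only if the defect vanishes.*

*Proof.* By Theorem 2.1 and Lemma 2.1, a solution exists exactly when $(\bar v,\bar y)$ lies in the range of the bijection of Lemma 2.1(i). ■

We turn to lower bounds. In the rest of the paper, $(v,y)$ is the pair associated with $\psi_\varepsilon$, and

$$a=y-v,\qquad\lambda=-\Delta v,\qquad V=v-\bar v=u_\varepsilon-\bar u,\qquad h=y-\bar y.$$

The Lewy–Stampacchia inequality [20] states that $0\le\lambda\le(-\Delta\psi_\varepsilon-f)^+$. Hence $v,h\in H^2$, and

$$\|\lambda\|\le\|\Delta\psi_\varepsilon\|,\qquad\|D^2v\|+\|D^2h\|\le C(1+\|\Delta\psi_\varepsilon\|). \tag{2.5}$$

By (2.2) and Theorem 2.1,

$$\|V\|^2+\nu\|\nabla h\|^2+\varepsilon^2\|\Delta\psi_\varepsilon\|^2\le2(j_\varepsilon-j_0)\le CR_N(\varepsilon). \tag{2.6}$$

Thus $v$ is bounded in $H_0^1$, $\lambda\rightharpoonup\bar\lambda$ in $H^{-1}$, the mass of $\lambda$ is bounded on compact subsets of $\Omega$, and $\int|h|\,d\lambda\to0$. Almost everywhere on $\{\lambda>0\}$ we have

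$$a=0,\qquad\nabla v=\nabla y,\qquad V=\bar a+h. \tag{2.7}$$

**Lemma 2.4.** *Let $\Theta=1+\|\nabla h\|\|\Delta\psi_\varepsilon\|$. For every compact set $K\subset\Omega$,*

$$\int_{K\cap\{|h|\le1\}}|\nabla v|^3\,dx\le C_K\Theta.$$

*Proof.* For $w\in H^2\cap H_0^1$ and $t>0$ we have

$$\int_{\{|w|<t\}}|\nabla w|^3\le Ct\|\nabla w\|\|D^2w\|. \tag{2.8}$$

To see this, multiply $\min(|\nabla w|,k)\nabla w$ by the gradient of the truncation of $w$ at $\pm t$, integrate by parts, and let $k\to\infty$.

Choose $\xi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $K$. Put

$$\chi_1=\min(1,(2-|h|)^+),\quad\chi=\xi\chi_1,\quad p=(1+|\nabla v|^2)^{1/2},\quad q=1+|\nabla h|.$$

On $\{|h|<2\}$, both $a$ and $v$ take values in $[0,M)$, where $M=\|\bar y\|_\infty+2$. Let $\phi(t)=\int_0^t(M-s)^+ds$, $\Phi=\chi^3\phi(a)$ and $\mathbf n=\nabla v/p$.

The field $Y=\Phi\mathbf n$ belongs to $H^1$, has compact support and vanishes on $\{a=0\}$. Hence $DY=0$ almost everywhere on $\{\lambda>0\}$, and

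$$0=\int\Delta v\operatorname{div}Y=\int D^2v:DY=\int\nabla\Phi\cdot\nabla p+\int\frac\Phi p\big(|D^2v|^2-|D^2v\,\mathbf n|^2\big).$$

Since $|\mathbf n|\le1$, we obtain $\int\nabla\Phi\cdot\nabla p\le0$. Now $a=\bar y-v+h$ gives $|\nabla\Phi-Z|\le C|\nabla h|$, where

$$Z=\chi^3\phi'(a)\nabla(\bar y-v)+\phi(a)\chi_1^3\nabla(\xi^3).$$

Using $|\nabla p|\le|D^2v|$ and (2.5), we conclude that

$$-\int p\operatorname{div}Z=\int Z\cdot\nabla p\le C\Theta. \tag{2.9}$$

The integration by parts is justified by first replacing $p$ with $\min(p,k)$. Indeed, $p\operatorname{div}Z$ is integrable, because $p,q\in L^3(\{|h|<2\})$ by (2.8).

On $\{|h|<2\}$ we have $\phi''(a)=-1$. Also $|\nabla a+\nabla v|+|\nabla\chi|+|\nabla\chi_1|\le Cq$. Differentiating $Z$ therefore gives

$$-\operatorname{div}Z\ge\chi^3p^2-C(\chi^2pq+q+\xi\lambda).$$

We insert this in (2.9) and apply Young's inequality to $\chi^2p^2q$. The result is

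$$\int\chi^3p^3\le C\Big(\Theta+\int_{\{|h|<2\}}q^3+\int pq+\int\xi p\lambda\Big).$$

The first integral on the right is at most $C\Theta$ by (2.8) and (2.5), and the second is bounded. By (2.7), $p\le Cq$ on $\{\lambda>0\}$. So the third is at most $C(1+\|\nabla h\|\|\lambda\|)\le C\Theta$. ■

**Lemma 2.5.** *Let $U=U_\varepsilon\ge0$ be bounded in $H_0^1$ and supported in a fixed compact subset of $\Omega$. If $\liminf_{\varepsilon\to0}\int\min(U,1)\,d\lambda>0$, then there is $\eta>0$ such that $|\{U>\eta\}|\ge c\,\Theta^{-2}$ for small $\varepsilon$.*

*Proof.* Put $\Psi=(\min(U,1)-\eta-|h|)^+$. If $\eta$ is small and fixed, then $\int\Psi\,d\lambda\ge c$ for small $\varepsilon$. The function $\Psi$ is bounded in $H_0^1$ and vanishes outside $\{U>\eta,\ |h|<1\}$. By Hölder's inequality and Lemma 2.4,

$$c\le\int\nabla v\cdot\nabla\Psi\le C\Theta^{1/3}|\{U>\eta\}|^{1/6}.\qquad ■$$

**Theorem 2.2.** *Let $f,z\in L^\infty(\Omega)$ and $f\ge0$. Suppose that one of the following holds:*

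(i) *$N\ge5$ and the problem (1.2) with $\varepsilon=0$ has no solution;*

(ii) *$N\in\{3,4\}$ and the defect is diffuse.*

*Then, as $\varepsilon\to0$,*

$$j_\varepsilon-j_0\ \asymp\ \|u_\varepsilon-\bar u\|^2\ \asymp\ \varepsilon^2\|\Delta\psi_\varepsilon\|^2\ \asymp\ R_N(\varepsilon).$$

*Proof.* Put $D=\|V\|^2$ and $r=1/\Theta$. We first prove that

$$D\ge c\,\omega_N(r). \tag{2.10}$$

*Step 1: a bound in every dimension.* In both cases the defect is nonzero. So $\int\xi\min(\bar a,1)\,d\bar\lambda>0$ for some $\xi\in C_c^\infty(\Omega;[0,1])$. By (2.7), the function $U=\xi V^+$ satisfies

$$\int\min(U,1)\,d\lambda\ge\int\xi\min(\bar a,1)\,d\lambda-\int|h|\,d\lambda\longrightarrow\int\xi\min(\bar a,1)\,d\bar\lambda.$$

Lemma 2.5 and Chebyshev's inequality give $D\ge cr^2$. In particular $r\to0$, and (2.10) holds if $N\ge5$. In Steps 2–4 we assume (ii).

*Step 2: choice of a scale.* Fix $\phi\in C_c^\infty(B_4;[0,1])$ equal to $1$ on $B_3$, put $\phi_\sigma=\sigma^{-N}\phi(\cdot/\sigma)$, and extend $V$ by zero. Let $\mu=D^{3/4}$ if $N=3$, and $\mu=D/|\log D|$ if $N=4$. There is $\sigma=\sigma(\varepsilon)\to0$ such that

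$$\sigma^N\|V*\Delta\phi_\sigma\|^2\le C\mu,\qquad\sigma^N\le\mu,\qquad D\mu\sigma^{-N}\to0. \tag{2.11}$$

If $N=3$, take $\sigma=D^{1/4}$. If $N=4$, Plancherel's theorem gives

$$\int_0^\infty\sigma^4\|V*\Delta\phi_\sigma\|^2\,\frac{d\sigma}\sigma\le CD,$$

so some $\sigma\in[D^{2/5},D^{1/3}]$ satisfies (2.11).

*Step 3: removal of heavy points.* Choose a compact set $A\subset\Omega$ with $\bar\lambda^{\rm sing}(A)=0$ and $c_0=\int_A\rho\min(\bar a,1)>0$. Let $O\Subset\Omega$ be an open neighborhood of $A$, and let $\xi\in C_c^\infty(O;[0,1])$ equal $1$ on $A$. For $K\ge1$, put

$$\mathcal H=\{x\in\operatorname{supp}\xi:\ \lambda(B_{2\sigma}(x))>K\mu\},\qquad\mathcal L=\operatorname{supp}\xi\setminus\mathcal H.$$

On $\mathcal H^\sigma$ we have $\lambda*\phi_\sigma>t:=K\mu\sigma^{-N}\ge K$. Therefore

$$\lambda(\mathcal H)\le C\int_{\mathcal H^\sigma}(\lambda*\phi_\sigma-t/2)^+.$$

On this set, $\lambda*\phi_\sigma=\bar\lambda^{\rm sing}*\phi_\sigma+\rho*\phi_\sigma-V*\Delta\phi_\sigma$. We use Jensen's inequality for the second term, and $(s-t/4)^+\le s^2/t$ together with (2.11) for the third. For small $\varepsilon$ this gives

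$$\lambda(\mathcal H)\le C\Big(\bar\lambda^{\rm sing}(O)+\int_O(\rho-cK)^++\frac1K\Big),$$

with $c,C$ independent of $O$ and $K$. We fix $O$ and $K$ so that the right side is at most $c_0/2$.

*Step 4: the light points.* Let $\lambda^*=\lambda1_{\mathcal L^\sigma}$ and $U=k_\sigma*\lambda^*$. Every set of diameter less than $\sigma$ has $\lambda^*$-mass at most $K\mu$. Hence, by (2.11),

$$\int M_\sigma|V|\,d\lambda^*\le\|V\|\,\|M_\sigma\lambda^*\|\le C(D\mu\sigma^{-N})^{1/2}\to0.$$

On $\mathcal L$ we have $U=v-M_\sigma v\ge V-M_\sigma V$, because $\bar v$ is superharmonic. By (2.7),

$$U\ge\bar a-|h|-M_\sigma|V|\qquad\lambda\text{-a.e. on }\mathcal L.$$

Consequently $\liminf\int\min(U,1)\,d\lambda\ge c_0/2$. Moreover, $U\ge0$ and $-\Delta U\le\lambda$ imply $\|\nabla U\|\le\|\nabla v\|$. So Lemma 2.5 applies to $U$.

Partition $\mathbf R^N$ into cubes $Q$ of side $\sigma$. On $Q$ we have $U\le C|x|^{2-N}*(\lambda^*1_{3Q})$. The weak type estimate for Newtonian potentials yields

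$$cr^2\le|\{U>\eta\}|\le C\sum_Q\lambda^*(3Q)^{N/(N-2)}\le C\mu^{2/(N-2)}.$$

For $N=3$ this is (2.10). For $N=4$ it gives $D\ge cr^2|\log D|$, which implies (2.10) if $D\le r$. If $D>r$, then (2.10) is clear.

*Step 5: conclusion.* By (2.6), $\Theta\le CR_N(\varepsilon)/\varepsilon$, that is, $r\ge cr_\varepsilon$. Hence

$$2(j_\varepsilon-j_0)\ge D\ge cR_N(\varepsilon).$$

Conversely, (2.10) and $D\le C\omega_N(r_\varepsilon)$ give $r\le Cr_\varepsilon$. Thus $\|\nabla h\|\cdot\varepsilon\|\Delta\psi_\varepsilon\|\ge cR_N(\varepsilon)$. Since $\|\nabla h\|^2\le CR_N(\varepsilon)$, we get $\varepsilon^2\|\Delta\psi_\varepsilon\|^2\ge cR_N(\varepsilon)$. The upper bounds are contained in (2.6). ■

**Corollary 2.2.** *Let $N\ge2$, let $\Omega$ be a ball centered at $0$, and let $f\ge0$ and $z$ be bounded and radial. If the defect is nonzero, then for small $\varepsilon>0$ the problem (1.2) has no radial solution and has a continuum of solutions.*

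*Proof.* Suppose that $\psi_\varepsilon$ is radial along a sequence $\varepsilon\to0$. Then $a$ is radial and $a\rightharpoonup\bar a$ in $H_0^1$, so $a\to\bar a$ locally uniformly in $\Omega\setminus\{0\}$. Passing to the limit in $a\lambda=0$ shows that the defect vanishes there. Points have zero capacity, so $\bar\lambda(\{0\})=0$, which is a contradiction. The rotations of a nonradial solution form a continuum of solutions. ■

## 3. The Exact Asymptotics for a Planar Obstacle Optimal Control Problem

In this section $N=2$ and $L=|\log\varepsilon|$. The second order term prevents a spike from being much thinner than $\varepsilon$. As a result, each spike carries a force of at least about $2\pi\bar a/L$, and we are led to the approximation of a uniform density by atoms with a prescribed minimal mass.

Let $Q=(0,1)^2$ and $\mathbf T=\mathbf R^2/\mathbf Z^2$. For $\mu\in H^{-2}(\mathbf T)$, write $\mu=s-\Delta U$ with $s$ constant and $\int U=0$, and put $\|\mu\|_*=\|U\|_{L^2(\mathbf T)}$.

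**Definition 3.1.** A measure is said to be *quantized* if it is a locally finite sum of atoms, each of mass at least $2\pi$. We set

$$\gamma=\inf\{\tfrac12\|\mu\|_*^2:\ \mu\ne0\text{ is quantized on }\mathbf T\},$$

$$\gamma(s)=\inf\{\tfrac12\|U\|_{L^2(Q)}^2:\ s'-\Delta U\text{ is quantized in }Q\text{ for some constant }s'\ge s\}.$$

Let $\mathcal A$ be the triangular lattice of covolume one, and let $\mathcal A^*$ be its dual. The following statement was conjectured by Cohn and Kumar [21]. Such sharp Gaussian minorants are constructed in the preprints [9, 10].

$(CK)$ For each $\alpha>0$ there is an even real Schwartz function $F$ on $\mathbf R^2$ such that $F\le e^{-\alpha|x|^2}$ and $\hat F\ge0$, with equality on $\mathcal A\setminus\{0\}$ and on $\mathcal A^*\setminus\{0\}$, respectively.

**Lemma 3.1.** *We have*

$$\frac1{16}\le\gamma\le\gamma_\triangle:=\frac1{8\pi^2}\sum_{k\in\mathcal A^*\setminus\{0\}}|k|^{-4}=0.0732\ldots.$$

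*If $(CK)$ holds, then $\gamma=\gamma_\triangle$.*

*Proof.* Place the mass $2\pi$ at each point of a lattice $\mathcal B\supset\mathbf Z^2$ of density $s$. Then

$$\tfrac12\|\mu\|_*^2=\frac{s^2}{8\pi^2}\sum_{k\in\mathcal B^*\setminus\{0\}}|k|^{-4}.$$

This depends only on the shape of $\mathcal B$, and does so continuously. Sublattices $\mathcal B^*\subset\mathbf Z^2$ approximate the triangular shape, so $\gamma\le\gamma_\triangle$.

For the lower bounds we combine the linear programming bound of [21] with a heat kernel representation, as in [22]. Let $\mu=2\pi\sum m_i\delta_{x_i}$ with $m_i\ge1$, let $s=\sum m_i$, and let $p_t$ be the heat kernel of $\mathbf R^2$. By Poisson summation,

$$\tfrac12\|\mu\|_*^2=2\pi^2\int_0^\infty t\,e(t)\,dt,\qquad e(t)=\sum_{i,j}\sum_{n\in\mathbf Z^2}m_im_jp_t(x_i-x_j+n)-s^2\ge0.$$

Let $F\le p_t$ be a Schwartz function with $\hat F\ge0$. Keep only the diagonal terms of $p_t-F$ and the zero Fourier mode of $F$. Since $\sum m_i^2\ge s$, we get

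$$e(t)\ge s\,(p_t(0)-F(0))+s^2\hat F(0)-s^2. \tag{3.1}$$

The choice $F=0$ gives $e(t)\ge(s/(4\pi t)-s^2)^+$, and hence $\gamma\ge1/16$. Under $(CK)$, choose the sharp minorant of $p_t$ for the lattice $s^{-1/2}\mathcal A$. By Poisson summation, the right side of (3.1) then equals $s^2\sum_{k\in\mathcal A^*\setminus\{0\}}e^{-4\pi^2ts|k|^2}$. Integration in $t$ gives $\gamma\ge\gamma_\triangle$. ■

The next lemma uses coverings by sets of equal mass, a device familiar from spectral theory [23].

**Lemma 3.2.** *There are absolute constants $K_0,C$ with the following property. Let $q>0$ and $0<\delta<1/10$. Let $\mu$ be a finite positive measure concentrated on a bounded subset $S$ of $\mathbf R^2$ or $\mathbf T$, with $\mu(B_\delta(x))\ge K_0q$ for all $x\in S$. Then there is a finite sum $\mu'$ of atoms in $S^{4\delta}$, with masses in $[q,K_0q]$, such that*

$$|\langle\mu-\mu',\phi\rangle|\le Cq\,|S^{4\delta}|^{1/2}\|\phi\|_{H^2},\quad\forall\,\phi\in H^2.$$

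*Proof.* Mollify $\mu$ at a scale $\eta<\delta$, and call the result $\tilde\mu$. Since $H^2\subset C^{0,1/2}$, the error in the dual of $H^2$ is as small as we wish. Each $x\in S^\eta$ is the center of a ball of radius at most $3\delta$ and of $\tilde\mu$-mass exactly $K_0q$.

Let $K_0$ be the overlap constant in the Besicovitch covering theorem. Select balls $B_i$ from this family that cover $S^\eta$ with overlap at most $K_0$. They are finite in number, because $\tilde\mu$ is finite. The measures $\mu_i=\tilde\mu\,1_{B_i}/\sum_j1_{B_j}$ have masses in $[q,K_0q]$ and add up to $\tilde\mu$.

Replace each $\mu_i$ by an atom of the same mass at its barycenter. This does not change the integrals of affine functions. By the planar embedding $W^{2,1}\subset L^\infty$ and scaling,

$$\inf_{l\text{ affine}}\|\phi-l\|_{L^\infty(B_i)}\le C\int_{B_i}|D^2\phi|.$$

It remains to sum over $i$ and apply the Cauchy–Schwarz inequality. ■

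We shall also use the fact that, for a smooth compactly supported function $\theta$, the commutator

$$U\mapsto\Delta(\theta U)-\theta\Delta U=2\operatorname{div}(U\nabla\theta)-U\Delta\theta \tag{3.2}$$

is bounded from $L^2$ to $H^{-1}$ and compact from $L^2$ to $H^{-2}$.

**Lemma 3.3.** *$\lim_{s\to\infty}\gamma(s)\ge\gamma$.*

*Proof.* The function $\gamma(s)$ is nondecreasing, and we may assume that its limit is a finite number $l^2/2$. Choose $s_n\to\infty$ and quantized measures $\mu_n=s_n-\Delta U_n$ in $Q$, with $\|U_n\|\to l$ and $U_n\rightharpoonup U$ in $L^2(Q)$.

Fix a small $\delta>0$ and put $S=\mathbf T\setminus[\delta,1-\delta]^2$. Take $\theta\in C_c^\infty(Q;[0,1])$ equal to $1$ outside $S$. For $W\in C_c^\infty(Q)$ and large $n$, define a positive measure on $\mathbf T$ by

$$\tilde\mu_n=\theta\,(1+\Delta W/s_n)\,\mu_n+(1-\theta)s_n.$$

Then $\tilde\mu_n=s_n-\theta\Delta(U_n-W)+o(1)$ in $H^{-2}$. Since $\limsup\|U_n-U\|\le l$, the compactness of (3.2) gives

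$$\limsup\|\tilde\mu_n\|_*\le l+C_\theta\|U-W\|.$$

We choose $W$ so that the last term is at most $\delta$.

Outside $S$, the measure $\tilde\mu_n$ consists of atoms of mass at least $2\pi-o(1)$. Since $\tilde\mu_n/s_n$ converges weakly to Lebesgue measure, Lemma 3.2 applies to $\tilde\mu_n|_S$ with $q=2\pi$ when $n$ is large. Replace this part by atoms, and multiply the whole measure by a suitable factor $1+o(1)$. We obtain a nonzero quantized measure of norm at most $l+C\sqrt\delta+o(1)$. Letting $\delta\to0$ gives $\gamma\le l^2/2$. ■

**Theorem 3.1.** *Let $N=2$, $f,z\in L^\infty(\Omega)$ and $f\ge0$. Then*

$$\liminf_{\varepsilon\to0}L^2(j_\varepsilon-j_0)\ge\liminf_{\varepsilon\to0}\frac{L^2}2\|u_\varepsilon-\bar u\|^2\ge\gamma\int_{\{\rho>0\}}\bar a^2\,dx.$$

*The last quantity is positive if the defect is diffuse.*

*Proof.* The first inequality follows from (2.6). For the second, we work along a sequence that realizes the lower limit. Extend $V$ and $\lambda$ by zero, and put

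$$E=|h|+\frac1{2\pi}\log^+\frac\varepsilon{|\cdot|}*\lambda.$$

By (2.5) and (2.6), $\int E\,d\lambda\le C\|\nabla h\|+C\varepsilon^2\|\lambda\|^2\to0$. For $\sigma\le1$ we have

$$k_\sigma\le\frac L{2\pi}1_{B_\sigma}+\frac1{2\pi}\log^+\frac\varepsilon{|\cdot|}.$$

Hence (2.1) and (2.7) give

$$\bar y(x')-M_\sigma v(x')\le\frac L{2\pi}\lambda(B_\sigma(x'))+E(x') \tag{3.3}$$

for $\lambda$-almost every $x'$ with $\operatorname{dist}(x',\partial\Omega)>\sigma$.

Fix $s>0$ and put $\ell=(s/L)^{1/2}$. For $x\in\Omega$, define a function and a measure on $Q$ by

$$U_\varepsilon^x(t)=LV(x+\ell t),\qquad\mu_\varepsilon^x(A)=L\lambda(x+\ell A).$$

By Fubini's theorem,

$$\int_\Omega\|U_\varepsilon^x\|_{L^2(Q)}^2\,dx\le L^2\|V\|^2,\qquad\int_\Omega\int_QE(x+\ell t)\,d\mu_\varepsilon^x(t)\,dx\le s\int E\,d\lambda.$$

After passing to a subsequence, we may therefore assume that $\int_QE(x+\ell t)\,d\mu_\varepsilon^x\to0$ for almost every $x$.

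Fix such a point $x$ with $\rho(x)\bar a(x)>0$. We may assume that it is a Lebesgue point of $\bar v$ and $\rho$, and that $\bar\lambda^{\rm sing}$ has zero density at $x$. We claim that

$$\liminf\tfrac12\|U_\varepsilon^x\|_{L^2(Q)}^2\ge\bar a(x)^2\,\gamma\big(s\rho(x)/\bar a(x)\big). \tag{3.4}$$

If the left side is finite, pass to a subsequence that realizes it and along which $U_\varepsilon^x\rightharpoonup U$. Since $-\Delta V=\lambda-\bar\lambda$, the positive measures $\mu_\varepsilon^x$ converge locally weakly in $Q$ to $\mu=s\rho(x)-\Delta U$.

Let $t_0\in\operatorname{supp}\mu$ and $B_{3\delta}(t_0)\subset Q$. Since $\liminf\mu_\varepsilon^x(B_\delta(t_0))>0$, there are points $x'_\varepsilon\in x+\ell B_\delta(t_0)$ at which (3.3) holds with $\sigma=\delta\ell$ and $E(x'_\varepsilon)\to0$. At these points $M_\sigma\bar v\to\bar v(x)$ and $|M_\sigma V|\le C/(\delta L)$. So the left side of (3.3) tends to $\bar a(x)$, and

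$$\mu(\overline B_{2\delta}(t_0))\ge2\pi\bar a(x).$$

Letting $\delta\to0$, we see that $\mu/\bar a(x)$ is quantized. This proves (3.4).

Integrate (3.4) using Fatou's lemma. Then let $s\to\infty$ and apply monotone convergence and Lemma 3.3. The last assertion follows from Lemma 3.1. ■

**Theorem 3.2.** *Let $N=2$, $0\le f\in L^\infty(\Omega)$, and suppose that $(H)$ holds. Then*

$$\lim_{\varepsilon\to0}|\log\varepsilon|^2(j_\varepsilon-j_0)=\lim_{\varepsilon\to0}\frac{|\log\varepsilon|^2}2\|u_\varepsilon-\bar u\|^2=\gamma\int_\Omega\big((\bar y-\zeta)^+\big)^2dx,$$

*where $\bar y\in H_0^1(\Omega)$ solves $-\nu\Delta\bar y=\nu f+(\zeta-\bar y)^+$.*

*Proof.* By Theorem 3.1 and Remark 2.1, it suffices to show that $\limsup L^2(j_\varepsilon-j_0)\le\gamma\int\bar a^2$. The set $\{\bar y\ge\zeta\}$ is a compact subset of $\Omega$. If it is empty, Lemma 2.2 with $b=0$, $r=1$ and $\tau=\varepsilon$ gives the result. We assume that it is not empty, and put $\varrho=-\Delta\zeta$.

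*Step 1: the point forces.* Fix a small $\eta>0$. Let $Q_j$ be the closed squares of a grid of mesh $\eta$ that meet $\{\bar y\ge\zeta\}$, and let $\mathcal D\Subset\Omega$ be their union. Then $\zeta-\bar y$ has a positive lower bound outside the interior of $\mathcal D$. Put

$$A_j=\eta+\max_{Q_j}\bar a,\qquad\varrho_j=\min_{Q_j}\varrho.$$

Choose a nonzero quantized measure $s-\Delta U$ on $\mathbf T$ with $\int U=0$ and $\frac12\|U\|^2\le\gamma+\eta$. Define

$$\ell_j^2=\frac{sA_j}{L\varrho_j},\qquad U_j=U(\cdot/\ell_j),\qquad\mu_j=1-\frac{A_j}{L\varrho_j}\Delta U_j.$$

The periodic measure $\mu_j$ consists of atoms of mass at least $2\pi A_j/(L\varrho_j)$.

Let $0<\delta\ll\eta$, and let $S$ be the set of points of $\mathcal D$ at distance less than $\delta$ from the grid lines. Take $\theta_j\in C_c^\infty(\operatorname{int}Q_j;[0,1])$ equal to $1$ on $Q_j\setminus S$, and put

$$\tilde\mu=\varrho\sum_j\big(\theta_j\mu_j+(1-\theta_j)1_{Q_j}\big).$$

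As $\varepsilon\to0$, we have $\tilde\mu\to\varrho1_{\mathcal D}$ weakly and $U_j\rightharpoonup0$ in $L^2(Q_j)$. By (3.2),

$$L\,G(\tilde\mu-\varrho1_{\mathcal D})=\sum_j\frac{A_j\varrho}{\varrho_j}\theta_jU_j+o(1)\quad\text{in }L^2(\Omega).$$

Apply Lemma 3.2 to $\tilde\mu|_S$ with $q=2\pi\max_jA_j/L$, and keep the atoms of $\tilde\mu$ outside $S$. We obtain a measure $\mu'=\sum m_i\delta_{x_i}$, supported in a fixed compact subset of $\Omega$, such that

$$\frac{2\pi}L(\bar a(x_i)+\eta)\le m_i\le\frac CL,\qquad\mu'\to\varrho1_{\mathcal D}\ \text{weakly}. \tag{3.5}$$

The function $P=\zeta+G(\mu'-\varrho1_{\mathcal D})$ satisfies

$$\limsup_{\varepsilon\to0}L\|P-\zeta\|\le\Big(2(\gamma+\eta)\sum_j\int_{Q_j}\frac{A_j^2\varrho^2}{\varrho_j^2}\Big)^{1/2}+C|S^{4\delta}|^{1/2}, \tag{3.6}$$

with $C$ independent of $\delta$. The right side tends to $(2\gamma\int\bar a^2)^{1/2}$ when $\delta\to0$ and then $\eta\to0$.

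*Step 2: the size of the spikes.* Let $G(x,x')$ be the Green function. For each $k$, the potentials of $\mu'-\varrho1_{\mathcal D}$ with the continuous kernel $\min(G,k)$ tend to zero uniformly. Also, $\int(G(x,x')-k)^+\varrho(x')\,dx'\to0$ uniformly in $x$ as $k\to\infty$. Since $km_i\to0$ for fixed $k$, it follows that

$$P(x)\ge\zeta(x)+\max_im_iG(x,x_i)-o(1)\quad\text{uniformly in }\Omega.$$

For small $\varepsilon$, we thus have $P>0$ in $\Omega$ and $P>\bar y$ outside the interior of $\mathcal D$.

Put $r=\varepsilon L^3$. On $B_r(x_i)$ we have $G(x,x_i)\ge(1-o(1))L/(2\pi)$. By (3.5) and the continuity of $\bar a$,

$$P\ge\zeta+\bar a+\eta-o(1)>\bar y\quad\text{on }B_r(x_i).$$

Hence $b=(\bar y-P)^+$ is continuous and $0\le b\le\bar y$. On $\{b>0\}$ the function $P$ is harmonic, so $-\Delta b=g$ there. This set stays at distance at least $r$ from the atoms, whose total mass is bounded. Therefore $|\nabla b|\le C/r$ on it.

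*Step 3: the cost.* Considering the cases $P\le\bar y$ and $P>\bar y$ separately, we find

$$(\min(P,\bar y)-\zeta)^2\le(\min(\zeta,\bar y)-\zeta)^2+(P-\zeta)^2.$$

By (2.3) and Lemma 2.2 with $\tau=L^{-3}$,

$$j_\varepsilon\le j_0+\tfrac12\|P-\zeta\|^2+CL^{-3}.$$

The conclusion follows from (3.6). ■

**Remark 3.1.** The results above compare with the earlier ones as follows.

(i) In [5–8], second derivatives of the obstacle serve to prove existence or optimality conditions. Theorems 2.1, 2.2, 3.1 and 3.2 measure what such a term costs when it is added to the problem of [1, 2]. For a planar problem with diffuse defect, an $L^2$ accuracy $\delta$ in the state requires $\varepsilon\le e^{-c/\delta}$ in the regime of small $\varepsilon$.

(ii) For $f\ge0$, the existence result of [3] assumes $z\le Gf$. Theorem 2.1 holds for every bounded target, and by Remark 2.1 the lower bounds apply to suitable targets for every $f\not\equiv0$.

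(iii) We do not know whether the factor $\log|\log\varepsilon|$ in the planar upper bound can be removed without $(H)$, nor the exact order for purely singular defects when $N\le4$. Theorem 3.2 identifies the limiting energy; it does not assert that the optimal contact sets converge to a lattice. Sources of variable sign, and the bilateral and quasilinear problems of [8], are not covered.
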